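# A Sharp Multiplier Threshold for the Complexity of Potential Reduction Methods on Quadratic Games with Shared Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential reduction algorithm for generalized Nash equilibrium problems (GNEPs) gives each player a separate multiplier for a shared constraint, and its convergence theory does not require these multipliers to agree. We show that its complexity depends on how much they differ. We consider games with a common strongly convex quadratic cost of condition number at most $\kappa$, whose only constraints are shared resource constraints. The data are polynomially bounded, and the starting point is polynomially well scaled and has equal slacks. If the coefficient of variation of the starting multipliers exceeds $2\sqrt\kappa/(\kappa-1)$, there are such games with $m$ constraints and a unique, regular KKT point on which $2^{\Omega(m)}$ iterations do not even halve the residual. This holds for all centering parameters, and for all stepsizes that keep the potential below its initial value or the iterates in a wide neighborhood. The threshold is sharp: below it, a variant with two additional linesearch tests and suitable parameters needs only polynomially many iterations.

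**Keywords:** Generalized Nash equilibrium problem, potential reduction algorithm, shared constraints, iteration complexity, lower bound.

**2020 Mathematics Subject Classification:** 90C51, 90C33, 90C60, 91A10.

## 1. Introduction

Many numerical methods are now available for generalized Nash equilibrium problems (GNEPs). We refer to [11, 12] for surveys, to [14] for first-order methods, to [6] for a sequential linear complementarity method, and to [3] for variational equilibria of monotone linear-quadratic games.

This paper concerns the potential reduction algorithm of [19, 24], which was adapted to GNEPs in [9] and serves as the global phase of the hybrid method in [8]. Dreves [7] studied its speed. Besides linear and superlinear rates, he gave an iteration bound proportional to $1/\bar t$, where $\bar t$ is an unquantified lower bound on the stepsizes [7, Corollary 4.11]. His analysis requires the copies of a shared constraint to start with equal slacks. Equal multipliers are preserved as well [7, Corollary 4.3], but they are not required. This freedom is of interest, since unequal multipliers are what distinguishes general equilibria from variational ones, see [21, 22].

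We ask whether the iteration bound can be made polynomial, and find that the answer depends on this freedom. We consider $N$ players with a common quadratic cost of condition number at most $\kappa$ and constraints $x^1+\dots+x^N\le b$. The *spread* of the multipliers of a resource is their standard deviation divided by their mean. Let
$$\tau_\kappa:=\frac{2\sqrt\kappa}{\kappa-1}.$$
For polynomially scaled data and starting points with equal slacks, we prove the following.

- For every constant starting point with spread larger than $\tau_\kappa$, there are games on which exponentially many iterations are needed. They satisfy everything that [7] assumes about the problem. No choice of centering parameters and no potential-reducing linesearch avoids this (Theorem 4.5).
- If the spread stays below $\tau_\kappa$ by a fixed margin, two additional linesearch tests and suitable parameters give a polynomial bound (Theorem 5.4).
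- If the spread is zero and the centering parameter is bounded away from zero, the unmodified algorithm is polynomial for suitable parameters (Theorem 5.5).

The closest lower bounds come from linear programming. They use exponentially many redundant constraints [5] or coefficients of exponential bit length [1, 2], whereas our coefficients have polynomial magnitude. For linear complementarity problems, interior point bounds depend on the handicap of the matrix [15]. It can be exponential for triangular matrices [4]; see [10, 16] for recent progress. A large handicap, however, only weakens an upper bound. Triangular matrices also underlie Murty's exponential example for pivoting [20]. We borrow the idea of counting line segments from [1], and the generation of oscillations by iterated tent maps from [23]. To our knowledge, it is new that unequal multipliers alone create such behavior in a well-conditioned, strongly monotone game, and so is the exact threshold.

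Section 2 recalls the algorithm, and Section 3 introduces the games and the class of methods. Section 4 contains the lower bound and Section 5 the upper bounds. Section 6 gives a concrete example, and Section 7 lists what remains open.

## 2. The potential reduction algorithm

In a GNEP, player $\nu\in\{1,\dots,N\}$ minimizes $\theta_\nu(x)$ over the block $x^\nu$ of $x\in\mathbb R^n$, subject to $g^\nu(x)\le0$. We stack the constraints, multipliers and slacks of all players into $g(x),\lambda,w\in\mathbb R^m$, and the gradients $\nabla_{x^\nu}\big(\theta_\nu+(\lambda^\nu)^\top g^\nu\big)$ into $F(x,\lambda)$. The KKT points are the zeros with $\lambda,w\ge0$ of
$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ \lambda\circ w\end{pmatrix},\qquad z=(x,\lambda,w).$$
Let $\zeta\in(m,2m]$ and $\rho:=2(\zeta-m)$. On $Z_I:=\{z\mid \lambda>0,\ w>0,\ g(x)+w>0\}$ define
$$\psi(z):=2\zeta\ln\|H(z)\|-\sum_{i=1}^{2m}\ln H_{n+i}(z).$$
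Further, let $a:=(0_n^\top,1_{2m}^\top)^\top$ and $\mu_k:=a^\top H(z^k)/(2m)$.

**Algorithm 1** ([7, 9]).

(S.0) Choose $z^0\in Z_I$ and $\gamma,\underline\eta\in(0,1)$. Set $k:=0$.

(S.1) Stop if $H(z^k)=0$.

(S.2) Choose $\sigma_k\in(0,1)$ and solve
$$JH(z^k)d^k=-H(z^k)+\sigma_k\mu_ka.\tag{1}$$

(S.3) Choose $\eta_k\in(\underline\eta,1)$. Let $t_k$ be the largest $t\in\{1,\eta_k,\eta_k^2,\dots\}$ with $z^k+td^k\in Z_I$ and $\psi(z^k+td^k)\le\psi(z^k)+\gamma t\nabla\psi(z^k)^\top d^k$.

(S.4) Set $z^{k+1}:=z^k+t_kd^k$, increase $k$ by one, and go to (S.1).

We need two standard estimates. Since $H_{n+i}(z)\le\|H(z)\|$, we have
$$\psi(z)\ge\rho\ln\|H(z)\|.\tag{2}$$
Next, let $\Sigma_k:=\sum_{i=1}^{2m}\sigma_k\mu_k/H_{n+i}(z^k)$. From (1) we get
$$\nabla\psi(z^k)^\top d^k=-\rho+\frac{4\zeta m\sigma_k\mu_k^2}{\|H(z^k)\|^2}-\Sigma_k.$$
The Cauchy–Schwarz inequality gives $2m\mu_k^2\le\|H(z^k)\|^2$ and $\Sigma_k\ge2m\sigma_k$. Hence
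$$\nabla\psi(z^k)^\top d^k\le-\rho(1-\sigma_k)-(\Sigma_k-2m\sigma_k)\le-\rho(1-\sigma_k).\tag{3}$$

## 3. Notation and assumptions

The analysis in [7] rests on six conditions.

- (A1) The iterates are bounded.
- (A2) Copies of the same constraint have the same starting slack.
- (A3) For some $c>0$ and all $k$, we have $\sigma_k\mu_k\le c\,\|H(z^k)\|\min_iH_{n+i}(z^k)$.
- (A4) $J_xF$ is nonsingular.
- (A5) The active constraints at each KKT point satisfy a regularity and sign condition, which is void if no constraint is active.
- (A6) $JH$ is nonsingular on $Z_I$.

We consider $N\ge2$ players and $p$ resources. Player $\nu$ solves
$$\min_{x^\nu\in\mathbb R^p}\ \tfrac12(x-x^*)^\top Q(x-x^*)\qquad\text{s.t.}\qquad Ax:=x^1+\dots+x^N\le b,\tag{4}$$
where $Q$ is symmetric and positive definite, with condition number at most $\kappa$ for some $\kappa>1$. Thus $n=m=Np$ and $F(x,\lambda)=Q(x-x^*)+\lambda$. We write $G:=Q^{-1}$ and $q:=b-Ax^*$.

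A bar denotes the average over the players, so $\bar\lambda=A\lambda/N\in\mathbb R^p$. A point has *equal slacks* if $w^1=\dots=w^N$. The second block row of (1) shows that Algorithm 1 preserves this property. At a point with equal slacks,
$$\bar w=q+AG\lambda+r(z),\qquad\text{where}\quad r(z):=(Ax-b+\bar w)-AGF(x,\lambda).\tag{5}$$
Note that $r(z)$ is a linear function of the first $n+m$ components of $H(z)$.

Suppose that $z\in Z_I$ and a direction $d=(d_x,d_\lambda,d_w)$ both have equal slacks. Put
$$u_j^\nu:=d^\nu_{\lambda,j}/\lambda_j^\nu,\qquad v_j:=\bar d_{w,j}/\bar w_j,\qquad\delta:=JH(z)d+H(z).$$
Let $\delta_j^\nu$ be the entry of $\delta$ in the row of $\lambda_j^\nu w_j^\nu$. This row reads
$$u_j^\nu+v_j=-1+\frac{\delta_j^\nu}{\lambda_j^\nu\bar w_j},\qquad\text{so that}\qquad \lambda_j^\nu+td^\nu_{\lambda,j}=(1-t-tv_j)\lambda_j^\nu+t\frac{\delta_j^\nu}{\bar w_j}.\tag{6}$$

**Definition 3.1.** The *spread* of $\pi\in\mathbb R^N_{++}$ is
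$$\operatorname{spr}(\pi):=\frac{\|\pi-\bar\pi1_N\|}{\|\bar\pi1_N\|}.$$
For a multiplier vector we set $\operatorname{spr}(\lambda):=\max_j\operatorname{spr}(\lambda_j^1,\dots,\lambda_j^N)$. The *constant starting point* $(\pi,\omega)$, with $\omega>0$, has $x=0$, $\lambda^\nu=\pi_\nu1_p$ and $w=\omega1_m$.

The possible values of the spread form the interval $[0,\sqrt{N-1})$.

**Definition 3.2.** Let $D\ge1$. A sequence $z^{k+1}=z^k+t_kd^k$ with $t_k\in(0,1]$ is *$D$-admissible* if, for every $k$,

(a) $z^k\in Z_I$ has equal slacks;

(b) $\|JH(z^k)d^k+H(z^k)\|_\infty\le D\mu_k$;

(c) $\psi(z^k)\le\psi(z^0)+\ln D$ or $\min_iH_{n+i}(z^k)\ge\mu_k/D$.

Under (A2), Algorithm 1 is $1$-admissible for every choice of its parameters. It remains so if (S.3) is replaced by any linesearch on $(0,1]$ that reduces $\psi$. Larger values of $D$ cover wide-neighborhood path-following methods and moderately inexact directions that keep the slacks equal.

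## 4. An exponential lower bound

In this section we fix $N$, $\kappa$ and a constant starting point $(\pi,\omega)$ with $\tau:=\operatorname{spr}(\pi)>\tau_\kappa$. We set
$$\alpha:=1/\tau_\kappa,\qquad\beta:=\alpha\tau>1,\qquad\ell:=\lceil\ln15/\ln\beta\rceil,\qquad\Lambda:=\beta^\ell\ge15.$$
The letter $C$ and the symbol $\mathcal O$ refer to constants that depend only on $N,\kappa,\pi,\omega$. The same applies to the phrase "for large $p$".

We first build a triangular system whose approximate solutions oscillate exponentially often. We then place it inside a game, where it acts only through the differences between the multipliers. Finally, we show that an admissible method cannot remove these differences in time.

Let $J:=\lfloor(p-\ell-1)/(\ell+3)\rfloor$, assume $J\ge1$, and put $j_i:=\ell+1+i(\ell+3)$ for $i=0,\dots,J$. We define a strictly lower triangular matrix $U\in\mathbb R^{p\times p}$ by its nonzero entries. It starts with the chain
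$$U_{2,1}=-1,\qquad U_{l,l-1}=1\quad(3\le l\le j_0).$$
For each $j\in\{j_0,\dots,j_{J-1}\}$ it continues with the block
$$U_{j+1,j}=-\frac1{2\beta},\quad U_{j+2,j}=\frac1{2\beta},\quad U_{j+3,j+1}=-\frac4{5\beta},\quad U_{j+3,j+2}=-\frac2{5\beta},$$
$$U_{l,l-1}=1\quad(j+4\le l\le j+\ell+3).$$
Up to separate permutations of rows and columns, $U$ is a direct sum of row and column vectors of norm at most one. Hence $\|U\|\le1$.

Call $X\in\mathbb R^p_{++}$ an *$\epsilon$-solution* if $X_1\le1+\epsilon$ and there is $Y\in\mathbb R^p$ with
$$|Y_j-X_j|\le\epsilon(1+X_j)\quad(j\ge1),\qquad \big|X_j-\big(1+\beta[U(Y-1_p)]_j\big)_+\big|\le\epsilon\quad(j\ge2).$$

**Lemma 4.1.** *There are $\epsilon_0\in(0,\frac12]$ and $M>0$, depending only on $\beta$, with the following properties.*

(a) *Every $\epsilon_0$-solution satisfies $\|X\|_\infty\le M$.*

(b) *A continuous, piecewise affine curve of $\epsilon_0$-solutions that starts with $X_1=1$ and ends with $X_1\le\epsilon_0$ has at least $2^{J-1}$ pieces.*

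*Proof.* Write $y:=X-1_p$. Without errors, the recursion is $y_j=\max\{-1,\beta[Uy]_j\}$. The initial chain then gives $y_{j_0}=\max\{-1,-\Lambda y_1\}$. A block with input $y_j=\xi\ge-1$ gives
$$y_{j+1}=\max\{-1,-\xi/2\},\qquad y_{j+2}=\xi/2,\qquad y_{j+3}=\max\{-1,\tfrac15\min\{\xi,4-\xi\}\},$$
and its output is
$$y_{j+\ell+3}=f(\xi):=\max\{-1,\tfrac\Lambda5\min\{\xi,4-\xi\}\}.$$
We have $f(-\frac12)=f(5)=-1$ and $\max f=f(2)=2\Lambda/5\ge6$.

Now consider an $\epsilon$-solution with $\epsilon\le1$. The initial chain and each block consist of at most $\ell+3$ Lipschitz operations applied to a single input. If this input lies in $[-1,\Lambda+1]$, all values in that chain or block differ by at most $C_\beta\epsilon$ from the error-free values for the same input. Here $C_\beta$ depends only on $\beta$.

Choose $\epsilon_0\le\frac12$ with $C_\beta\epsilon_0\le\frac12$. Then each output lies in $[-1,\Lambda+1]$ again. By induction,
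$$|y_{j_0}-\max\{-1,-\Lambda y_1\}|\le\tfrac12,\qquad|y_{j_{i+1}}-f(y_{j_i})|\le\tfrac12\quad(0\le i<J),\tag{7}$$
and all $X_j$ with $j\le j_J$ are bounded in terms of $\beta$. The remaining rows of $U$ vanish, so $X_j\le1+\epsilon_0$ for $j>j_J$. This proves (a).

For (b), say that a continuous function has $K$ *crossings* if it is alternately $\le-\frac12$ and $\ge5$ at $K+1$ increasing parameter values. By (7), $y_{j_0}$ starts at a value $\le\frac12$ and ends at a value $\ge7$. It therefore takes the value $2$ and later the value $5$, so $y_{j_1}$ has one crossing.

During each crossing, $y_{j_i}$ takes the values $-\frac12,2,5$ in this or the reverse order. At these three points, $y_{j_{i+1}}$ is $\le-\frac12$, $\ge5$ and $\le-\frac12$ by (7). The number of crossings thus doubles in each block, and $y_{j_J}$ has $2^{J-1}$ of them. This coordinate is monotone on each affine piece, which proves (b). □

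We now define the game. Write $\pi=\bar\pi(1_N+\tau\hat\pi)$, so that $1_N^\top\hat\pi=0$ and $\|\hat\pi\|^2=N$. The matrix $B:=(\hat\pi_1I_p,\dots,\hat\pi_NI_p)$ satisfies $AA^\top=BB^\top=NI_p$ and $AB^\top=0$. Fix $\Gamma>0$ so large that
$$\omega/\Gamma+\sqrt{2\omega/\Gamma}\le\epsilon_0/2.\tag{8}$$
For $D\ge1$, put $L:=m^2D^3$. Let $\mathcal G(p,D)$ be the game (4) with $Q=G^{-1}$ and
$$G:=\frac{\Gamma}{N\bar\pi}\big((1+\alpha^2)I-\alpha V\big),\qquad V:=\frac1N\big(\alpha A^\top A-\alpha B^\top B+A^\top UB+B^\top U^\top A\big),$$
$$b:=0,\qquad q:=\Gamma(1_p+Le_1),\qquad x^*:=-A^\top q/N.$$
Since $AV=\alpha A+UB$, we have $AG=\frac\Gamma{N\bar\pi}(A-\alpha UB)$. Therefore
$$AG\lambda=\Gamma(X-\beta UY),\qquad\text{where}\quad X:=\frac{A\lambda}{N\bar\pi},\quad Y:=\frac{B\lambda}{N\tau\bar\pi}.\tag{9}$$
The starting point lies in $Z_I$ and has $X=Y=1_p$. Multipliers in the ratios $\pi$ give $Y=X$, whereas equal multipliers give $Y=0$.

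**Lemma 4.2.** *The matrix $G$ is positive definite with condition number at most $\kappa$, and its eigenvalues lie in $[1/C,C]$. The game $\mathcal G(p,D)$ has exactly one KKT point $z^*$, and $JH(z^*)$ is nonsingular. For Algorithm 1 started at $(\pi,\omega)$, conditions* (A1), (A2) *and* (A4)–(A6) *hold.*

*Proof.* The rows of $A/\sqrt N$ and $B/\sqrt N$ are orthonormal. In these coordinates $V$ acts as
$$\begin{pmatrix}\alpha I&U\\U^\top&-\alpha I\end{pmatrix},$$
and it vanishes on the orthogonal complement. The square of this matrix is $\operatorname{diag}(\alpha^2I+UU^\top,\alpha^2I+U^\top U)$, so $\|V\|\le\sqrt{1+\alpha^2}$. The eigenvalues of $(1+\alpha^2)I-\alpha V$ thus lie between the positive numbers $1+\alpha^2\pm\alpha\sqrt{1+\alpha^2}$. Their ratio is $(\sqrt{1+\alpha^2}+\alpha)^2=\kappa$. This also gives (A4), and (A2) is clear.

A KKT point has equal slacks and $r(z)=0$. Suppose that the multipliers of the resources $1,\dots,j-1$ vanish. Then (5) and (9) give $\bar w_j\ge q_j>0$, so those of resource $j$ vanish too. By induction, $\lambda=0$ and $x=x^*$. No constraint is active there, so (A5) holds.

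Let $\lambda\ge0$, $w>0$ and $JH(z)d=0$. Then $d_x=-Gd_\lambda$, and every block of $d_w$ equals $\bar d_w=AGd_\lambda$. Moreover, $d^\nu_{\lambda,j}=-\bar d_{w,j}\lambda_j^\nu/w_j^\nu$. If $d_\lambda$ vanishes for the resources $1,\dots,j-1$, then
$$\bar d_{w,j}=-\frac{\Gamma}{N\bar\pi}\,\bar d_{w,j}\sum_\nu\frac{\lambda_j^\nu}{w_j^\nu},$$
which forces $\bar d_{w,j}=0$. By induction $d=0$. This proves (A6) and the nonsingularity at $z^*$.

Finally, $H(z^k)$ is bounded by (2) and (3). If the multipliers of the resources $1,\dots,j-1$ stay bounded, then so does $\Gamma X_j-\bar w_j$, by (5) and (9). The product $X_j\bar w_j$ is bounded as well, and hence both factors are. Together with $x=x^*+G(F-\lambda)$, induction gives (A1). □

Let $\{z^k\}$ be a $D$-admissible sequence for $\mathcal G(p,D)$ that starts at $(\pi,\omega)$. Put $s_k:=1-\prod_{l<k}(1-t_l)$, and parametrize the polygon through the iterates by
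$$z(s):=z^k+td^k\qquad\text{for }s=s_k+(1-s_k)t,\quad0\le t\le t_k.$$
We use only the part with $s\le1/L$. It lies in the convex set $Z_I$, and on it
$$t_0+\dots+t_{k-1}+t\le-\ln(1-s)\le2/L.\tag{10}$$

**Lemma 4.3.** *Let $c_1:=\frac18\min_iH_{n+i}(z^0)$. For large $p$, all points $z(s)$ with $s\le1/L$ satisfy*
$$H_{n+i}(z(s))\le\exp(Cm^{-2})H_{n+i}(z^0)\le2H_{n+i}(z^0)\qquad(1\le i\le2m),\tag{11}$$
$$|H_i(z(s))-(1-s)H_i(z^0)|\le Cm^{-2}\qquad(1\le i\le n+m).\tag{12}$$
*All iterates with $s_k\le1/L$ satisfy*
$$\min_iH_{n+i}(z^k)\ge c_1/D,\qquad\|H(z^k)\|\ge(1-Cm^{-3/2})\|H(z^0)\|.\tag{13}$$

*Proof.* We use induction. Assume that $s_k\le1/L$ and that
$$c_1/D\le H_{n+i}(z^l)\le2H_{n+i}(z^0)\qquad\text{for all }i\text{ and all }l\le k.$$
This is true for $k=0$. The constants below are derived from this hypothesis alone, so they do not grow with $k$.

By Definition 3.2(b), the vectors $\delta^l:=JH(z^l)d^l+H(z^l)$ satisfy
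$$\|\delta^l\|_\infty\le2D\mu_0\le CD,\qquad|\delta^l_{n+i}|\le CD^2H_{n+i}(z^l).\tag{14}$$
The first $n+m$ components of $H$ are affine, so for them $H_i(z^l+td^l)=(1-t)H_i(z^l)+t\delta_i^l$. Each of the last $m$ components is multiplied by
$$(1+tu_j^\nu)(1+tv_j)\le\exp\big(t(u_j^\nu+v_j)\big),$$
where we used that both factors are positive. By (6) and (14), every $H_{n+i}$ therefore grows by a factor of at most $\exp(CD^2t)$. With (10) and $L=m^2D^3$, we obtain (11) and (12) for $s\le\min\{s_{k+1},1/L\}$.

Now suppose $s_{k+1}\le1/L$. The rows of $AG$ have bounded absolute sums. Hence (5) gives
$$r(z^0)=\omega1_p-AGF(x^0,\lambda^0)=-\Gamma Le_1+\mathcal O(1)\tag{15}$$
in the maximum norm. It follows that $\|F(x^0,\lambda^0)\|\ge L/C$, while the other components of $H(z^0)$ have norm at most $C\sqrt m$. Applying (12) to $F$, we get
$$\frac{\|H(z^{k+1})\|}{\|H(z^0)\|}\ge1-\frac{C\sqrt m}{L}\ge1-Cm^{-3/2}.$$

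It remains to bound the components from below. By (12), $\mu_{k+1}\ge\omega/4\ge c_1$. This settles the second alternative in Definition 3.2(c). The first alternative gives, for large $p$,
$$\sum_{i=1}^{2m}\ln\frac{H_{n+i}(z^{k+1})}{H_{n+i}(z^0)}\ge2\zeta\ln(1-Cm^{-3/2})-\ln D\ge-1-\ln D.$$
By (11), the positive summands add up to at most $C/m\le1$. Each summand is therefore at least $-2-\ln D$. Since $\exp(2)<8$, the induction is complete. □

**Lemma 4.4.** *For large $p$ and every point $z(s)$ with $s\le1/L$, the vector $X$ from* (9) *is an $\epsilon_0$-solution, and $|X_1-(1-Ls)|\le\epsilon_0$.*

*Proof.* *Step 1: the recursion.* By (12) and (15), $r(z(s))-r(z^0)=\Gamma Ls\,e_1+\mathcal O(m^{-2})$ in the maximum norm. We subtract (5) at $z^0$ from (5) at $z(s)$ and use (9). This gives
$$X-\frac{\bar w}\Gamma=1_p+\beta U(Y-1_p)-Ls\,e_1-\frac\omega\Gamma1_p+\mathcal O(m^{-2}).$$
Since $X_j\bar w_j\le2\omega$ by (11), we also have
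$$0\le X_j-\Big(X_j-\frac{\bar w_j}\Gamma\Big)_+=\min\Big\{X_j,\frac{\bar w_j}\Gamma\Big\}\le\sqrt{2\omega/\Gamma}.$$
Hence (8) implies, for large $p$,
$$\big\|X-\big(1_p+\beta U(Y-1_p)-Ls\,e_1\big)_+\big\|_\infty\le\epsilon_0.$$
This contains the claim about $X_1$. It remains to show $|Y_j-X_j|\le\epsilon_0(1+X_j)$.

*Step 2: the ratios at the iterates.* Fix $j$, put $\Delta:=Y_j-X_j$, and let $s_k\le1/L$. We mark values at $z^k$ by the superscript $k$, and values at $z^k+td^k$ by the argument $t$. By (6),
$$X_j(t)=(1-t-tv_j)X_j^k+t\xi,\qquad\Delta(t)=(1-t-tv_j)\Delta^k+t\xi',$$
where $|\xi|,|\xi'|\le CD/\bar w_j^k\le CD^2X_j^k$ by (13) and (14). Let $\varrho_k:=\Delta^k/X_j^k$, so that $\varrho_0=0$. As long as $|\varrho_k|\le1$,
$$|\Delta(t)-\varrho_kX_j(t)|=t\,|\xi'-\varrho_k\xi|\le CD^2tX_j^k.\tag{16}$$

Suppose that $s_{k+1}\le1/L$ as well. From $1+t_ku_j^\nu>0$, (6), (10) and (14) we get
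$$\frac{\bar w_j^{k+1}}{\bar w_j^k}=1+t_kv_j<2+t_k(u_j^\nu+v_j)\le3.$$
With (11) and (13), this yields
$$\frac{X_j^k}{X_j^{k+1}}\le\frac{3X_j^k\bar w_j^k}{X_j^{k+1}\bar w_j^{k+1}}\le CD.$$
So (16) gives $|\varrho_{k+1}-\varrho_k|\le CD^3t_k$. By induction and (10), $|\varrho_k|\le Cm^{-2}$ whenever $s_k\le1/L$. For large $p$, these $X^k$ are therefore $\epsilon_0$-solutions, and $X_j^k\le M$ by Lemma 4.1(a).

*Step 3: the ratios between the iterates.* We insert $|\varrho_k|\le Cm^{-2}$, $X_j^k\le M$ and $t\le2/L$ into (16). This gives $|\Delta(t)|\le Cm^{-2}(1+X_j(t))$ at every point with $s\le1/L$, which completes the proof. □

We can now state the main result.

**Theorem 4.5.** *Let $N\ge2$, $\kappa>1$, $\omega>0$ and $\pi\in\mathbb R^N_{++}$ with $\operatorname{spr}(\pi)>2\sqrt\kappa/(\kappa-1)$ be given. Then there is $p_0$ such that the following holds for all $p\ge p_0$ and $D\ge1$.*

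*The game $\mathcal G(p,D)$ has condition number at most $\kappa$, and $\|Q\|,\|Q^{-1}\|\le C$, $\|x^*\|\le Cm^2D^3$. Every $D$-admissible sequence that starts at $(\pi,\omega)$ satisfies*
$$\|H(z^k)\|\ge\Big(1-\frac1m\Big)\|H(z^0)\|\qquad\text{and}\qquad t_0+\dots+t_{k-1}\le\frac2{m^2}$$
*for all $k<2^{J-1}$, where $J=\lfloor(p-\ell-1)/(\ell+3)\rfloor=\Omega(m)$. In particular, this holds for Algorithm 1 on $\mathcal G(p,1)$, for all $\zeta\in(m,2m]$ and all choices of $\gamma$, $\sigma_k$ and $\eta_k$.*

*Proof.* The bounds on the data follow from Lemma 4.2 and the definition of $x^*$.

Suppose $s_k\ge1/L$. By Lemma 4.4, the polygon for $0\le s\le1/L$ yields a curve as in Lemma 4.1(b) with at most $k$ pieces. Hence $k\ge2^{J-1}$. For every smaller $k$ we thus have $s_k<1/L$, and the assertions follow from (13) and (10). □

**Remark 4.6.** On $\mathcal G(p,1)$, the number $\bar t$ in [7, Corollary 4.11] is at most $2^{-\Omega(m)}$. The local rates are nevertheless those described in [7].

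To see this, assume (A3) and $\sigma_k\le\frac12$, and write $h_k:=\|H(z^k)\|$. Under (A6) and $\limsup\sigma_k<1$, all accumulation points are KKT points [7, Theorem 2.1]. So $z^k\to z^*$, and $d^k=O(h_k)$ by Lemma 4.2, with constants that now depend on the game and on the constant in (A3). Since $w^*>0$, we get $v_j=O(h_k)$ and $u_j^\nu=-1+O(h_k)$.

A step $t$ thus multiplies each component of $\lambda$ and of $H$ by $1-t+O(h_k)$. If $h_k=o(1-\eta_k)$, the step $\eta_k$ changes $\psi$ by $\rho\ln(1-\eta_k)+o(1)$, while $\nabla\psi(z^k)^\top d^k\to-\rho$. Hence eventually $t_k\ge\eta_k$ and $h_{k+1}\le(1-\eta_k+O(h_k))h_k$.

We argue directly because the proof of [7, Lemma 4.9] estimates a sum of logarithms by its smallest term in the wrong direction. Nothing in the present paper depends on that lemma. □

## 5. Polynomial bounds below the threshold

We return to general games (4) and collect all size parameters in one number $R\ge2$. The notation $R^{O(1)}$ stands for a power of $R$ with an absolute constant as exponent.

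**Assumption 5.1.**

- (B1) $Q$ has condition number at most $\kappa$ and eigenvalues in $[1/R,R]$. Moreover, $m\le R$ and $\|q\|\le R$.
- (B2) $z^0\in Z_I$ has equal slacks, $\|H(z^0)\|\le R$, $\min_iH_{n+i}(z^0)\ge1/R$ and $\operatorname{spr}(\lambda^0)\le(1-1/R)\tau_\kappa$.
- (B3) $\frac32m\le\zeta\le2m$, the numbers $\gamma$, $1-\gamma$ and $\underline\eta$ are at least $1/R$, and $\sigma_k\le\frac12$ for all $k$.

We measure centrality by $\chi(z):=\min_iH_{n+i}(z)/\|H(z)\|\in(0,1]$.

**Algorithm 2.** Given $\varepsilon\in(0,1)$, put $T:=\frac2\gamma\ln(R^5/\varepsilon)$. Run Algorithm 1, but accept a stepsize $t$ in (S.3) only if, in addition,
$$\operatorname{spr}(\lambda^k+td^k_\lambda)\le\operatorname{spr}(\lambda^k)\qquad\text{and}\qquad\chi(z^k+td^k)\ge\exp(-t/T)\chi(z^k).\tag{17}$$

Under (A2), Algorithm 2 is $1$-admissible, so Theorem 4.5 applies to it too.

The next lemma explains the value $\tau_\kappa$. After it, the analysis follows the usual pattern for monotone problems, cf. [15, 17]. Letting the neighborhood widen slowly, at the price of a squared logarithm, goes back to [18].

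For $\lambda>0$, define $\Theta\in\mathbb R^{m\times p}$ by $(\Theta y)_j^\nu:=y_j\lambda_j^\nu/\bar\lambda_j$. Then $\lambda=\Theta\bar\lambda$ and $\|\Theta\|\le N$.

**Lemma 5.2.** *If* (B1) *holds and $\operatorname{spr}(\lambda)\le(1-1/R)\tau_\kappa$, then $y^\top AG\Theta y\ge\|y\|^2/R^2$ for all $y\in\mathbb R^p$.*

*Proof.* Let $y\ne0$ and $\xi:=A^\top y$. By the definition of the spread, $\Theta y=\xi+\xi'$ with $\xi'\perp\xi$ and $\|\xi'\|\le\operatorname{spr}(\lambda)\|\xi\|$. The Kantorovich inequality [13, Section 7.4] gives
$$\|G\xi\|^2\|\xi\|^2\le\frac{(\kappa+1)^2}{4\kappa}(\xi^\top G\xi)^2=(1+\tau_\kappa^{-2})(\xi^\top G\xi)^2.$$
So the component of $G\xi$ orthogonal to $\xi$ has norm at most $\xi^\top G\xi/(\tau_\kappa\|\xi\|)$. Therefore
$$y^\top AG\Theta y=\xi^\top G(\xi+\xi')\ge\Big(1-\frac{\operatorname{spr}(\lambda)}{\tau_\kappa}\Big)\xi^\top G\xi\ge\frac{\|y\|^2}{R^2}.\qquad\square$$

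**Lemma 5.3.** *Assume* (B1). *Let $z\in Z_I$ have equal slacks, $h:=\|H(z)\|\le R^5$ and $\operatorname{spr}(\lambda)\le(1-1/R)\tau_\kappa$. Then $JH(z)$ is nonsingular.*

*Let $d$ solve* (1) *at $z$ with $0\le\sigma\le\frac12$, and suppose that*
$$\operatorname{spr}(\lambda)=0\qquad\text{or}\qquad\sigma\mu\le Rh\min_iH_{n+i}(z).\tag{18}$$
*Then $|u_j^\nu|,|v_j|\le K$ for some $K$ with $1/\chi(z)\le K\le R^{O(1)}/\chi(z)$. For $0\le t\le1/(4K)$, we have $z+td\in Z_I$ and*
$$\psi(z+td)\le\psi(z)+t\nabla\psi(z)^\top d+R^{O(1)}K^2t^2.\tag{19}$$

*Proof.* If $JH(z)d=0$, then $d$ has equal slacks, $\bar d_w=AGd_\lambda$ and $d_{\lambda,j}^\nu=-\lambda_j^\nu v_j$. Hence $d_\lambda=\Theta\bar d_\lambda$ and
$$\bar d_\lambda^\top AG\Theta\bar d_\lambda=\bar d_\lambda^\top\bar d_w\le0.$$
Lemma 5.2 gives $d=0$, so $JH(z)$ is nonsingular.

Next, multiply (5) by $\bar\lambda^\top$. With Lemma 5.2 we get
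$$\|\bar\lambda\|^2/R^2\le ph+\|q+r(z)\|\,\|\bar\lambda\|,$$
and hence $\|\lambda\|\le R^{O(1)}$.

Now let $d$ solve (1), and write $\chi:=\chi(z)$. By (6) with $\delta_j^\nu=\sigma\mu$,
$$(d_\lambda-\Theta\bar d_\lambda)_j^\nu=\frac{\sigma\mu}{\bar\lambda_j\bar w_j}(\bar\lambda_j-\lambda_j^\nu).$$
In both cases of (18), this is at most $R^{O(1)}h$ in absolute value. The first two block rows of (1) give $\bar d_w=AGd_\lambda-r(z)+\sigma\mu1_p$. Thus
$$\bar d_w=AG\Theta\bar d_\lambda+\tilde r,\qquad\|\tilde r\|\le R^{O(1)}h\le R^{O(1)}\sqrt h.\tag{20}$$

Put $u_j:=\bar d_{\lambda,j}/\bar\lambda_j$. Averaging the complementarity rows gives $u_j+v_j=-1+\sigma\mu/(\bar\lambda_j\bar w_j)$. Since $\mu\le h$ and $\chi h\le\bar\lambda_j\bar w_j\le h$, it follows that
$$|u_j+v_j|\le\frac1\chi,\qquad\bar d_{\lambda,j}\bar d_{w,j}\le\frac{(\sigma\mu-\bar\lambda_j\bar w_j)^2}{4\bar\lambda_j\bar w_j}\le\frac h\chi.$$
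Multiplying (20) by $\bar d_\lambda^\top$, we obtain
$$\|\bar d_\lambda\|^2/R^2\le ph/\chi+\|\tilde r\|\,\|\bar d_\lambda\|.$$
So $\|\bar d_\lambda\|$, and by (20) also $\|\bar d_w\|$, is at most $R^{O(1)}\sqrt{h/\chi}$. Consequently $|u_jv_j|\le R^{O(1)}/\chi^2$. Together with the bound on $|u_j+v_j|$, this gives $|v_j|\le R^{O(1)}/\chi$. The bound for $u_j^\nu$ then follows from (6).

Finally,
$$H(z+td)=(1-t)H(z)+t\sigma\mu a+t^2\tilde H,\qquad|\tilde H_i|\le K^2|H_i(z)|,\qquad\|\mu a\|\le h.\tag{21}$$
For $t\le1/(4K)$, this vector has norm at least $h/2$. Its first and second derivatives in $t$ have norms at most $2Kh$ and $2K^2h$. The $3m$ components of $\lambda$, $w$ and $g(x)+w$ are affine in $t$, with initial relative slopes at most $K$ in absolute value. They therefore keep at least three quarters of their values. Hence $z+td\in Z_I$, and the second derivative of $\psi(z+td)$ is at most an absolute constant times $mK^2$. This proves (19). □

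**Theorem 5.4.** *Let Assumption 5.1 hold, and let* (A3) *hold with $c\le R$. Then Algorithm 2 is well defined and reaches $\|H(z^k)\|\le\varepsilon$ within $R^{O(1)}\ln^2(R/\varepsilon)$ iterations.*

*Proof.* Since $\rho\ge m$, we have $\psi(z^0)\le(\rho+4m)\ln R\le5\rho\ln R$. By (2), (3) and the Armijo test,
$$\ln\|H(z^k)\|\le5\ln R-\frac\gamma2\sum_{l<k}t_l.\tag{22}$$
The spread does not increase, so Lemma 5.3 applies at each iterate. We check the tests for $t\le1/(4K)$.

By (3) and (19), the Armijo test holds for $t\le R^{-O(1)}/K^2$.

In (6) we have $1-t-tv_j\ge0$ and $\delta_j^\nu=\sigma_k\mu_k$. The multipliers of each resource are thus scaled by a common nonnegative factor and increased by a common amount. This cannot increase their spread.

By (21) and $\mu_k\ge\min_iH_{n+i}(z^k)$,
$$\frac{\chi(z^k+td^k)}{\chi(z^k)}\ge\frac{1-t+t\sigma_k-t^2K^2}{1-t+t\sigma_k+t^2K^2}\ge1-4t^2K^2.$$
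Since $T\ge1$, we have $\exp(-t/T)\le1-t/(2T)$. So the second test in (17) holds for $t\le1/(8K^2T)$.

The linesearch therefore terminates, with $t_k\ge R^{-O(1)}\chi(z^k)^2/T$.

Suppose $\|H(z^k)\|>\varepsilon$. Then $\sum_{l<k}t_l<T$ by (22), and (17) gives $\chi(z^l)\ge\exp(-1)R^{-2}$ for all $l\le k$. Thus $t_l\ge R^{-O(1)}/T$ for all $l<k$, and $k\le R^{O(1)}T^2$. □

For equal multipliers, no additional tests are needed.

**Theorem 5.5.** *Let Assumption 5.1 hold with $\operatorname{spr}(\lambda^0)=0$, and let $\varepsilon\in(0,1)$. Suppose that $\sigma_k\ge1/R$ as long as $\|H(z^k)\|>\varepsilon$. Then Algorithm 1 reaches $\|H(z^k)\|\le\varepsilon$ within $R^{O(1)}\ln(R/\varepsilon)$ iterations.*

*Proof.* The spread stays zero by (6), and (22) holds as before. So Lemma 5.3 applies at each iterate.

A step multiplies $F$ by $1-t_k$, and each component of $g(x)+w$ by at least $1-t_k$. Hence $\|F(x^k,\lambda^k)\|\le R^2H_{n+1}(z^k)$, which gives $\|H(z^k)\|\le R^{O(1)}\mu_k$. As long as $\|H(z^k)\|>\varepsilon$, we thus have $\Sigma_k\ge R^{-O(1)}/\chi(z^k)$. By (3) and (B3),
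$$-\nabla\psi(z^k)^\top d^k\ge\frac m2+(\Sigma_k-m)_+\ge\frac{\Sigma_k}2\ge\frac{R^{-O(1)}}{\chi(z^k)}.$$
Now (19) shows that $t_k\ge R^{-O(1)}\chi(z^k)$. Each iteration therefore reduces $\psi$ by at least $R^{-O(1)}$. By (2), a total reduction of $\rho\ln(R^5/\varepsilon)$ suffices. □

To combine the bounds, call a family of games (4) with $b=0$ a *$\kappa$-family* if all condition numbers are at most $\kappa$, and $\|Q\|$, $\|Q^{-1}\|$ and $\|x^*\|$ are bounded by a polynomial in $m$.

**Corollary 5.6.** *Fix $N\ge2$, $\kappa>1$ and a constant starting point $(\pi,\omega)$. In Algorithm 2, fix $\gamma$ and $\underline\eta$, take $\zeta\in[\frac32m,2m]$, and let $\sigma_k\le\frac12$ satisfy* (A3) *with a fixed constant.*

(a) *If $\operatorname{spr}(\pi)<\tau_\kappa$, then on every $\kappa$-family Algorithm 2, with a suitable polynomial $R=R(m)$, reaches $\|H(z^k)\|\le\varepsilon$ in a number of iterations polynomial in $m$ and $\ln(1/\varepsilon)$.*

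(b) *If $\operatorname{spr}(\pi)>\tau_\kappa$, then for every polynomial $D=D(m)\ge1$ there is a $\kappa$-family on which all $D$-admissible methods, including Algorithms 1 and 2, need $2^{\Omega(m)}$ iterations to halve $\|H\|$.*

(c) *Case* (a) *applies to every $\pi\in\mathbb R^N_{++}$ if*
$$\kappa\le\frac{\sqrt N+1}{\sqrt N-1}.$$
*For every larger $\kappa$, case* (b) *applies to some $\pi$.*

*Proof.* In case (a), Assumption 5.1 holds with $R$ polynomial in $m$, and Theorem 5.4 applies. Part (b) is Theorem 4.5. For (c), recall that the spread ranges over $[0,\sqrt{N-1})$. The inequality $\tau_\kappa\ge\sqrt{N-1}$ is equivalent to $(\kappa+1)/(\kappa-1)\ge\sqrt N$, which is the stated bound. □

For two players, the critical condition number in (c) is $3+2\sqrt2\approx5.83$.

## 6. An example

The experiment in [7, Section 7] starts from $x=0$, with all multipliers and slacks equal to $10$. A modest change of these values is enough to separate the two cases.

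**Example 6.1.** Let $N=2$, $\omega=10$, $\pi=(10,11)$ and $\kappa=2500$. Then
$$\operatorname{spr}(\pi)=\tfrac1{21},\qquad\tau_\kappa=\tfrac{100}{2499},\qquad\beta=1.19,\qquad\ell=16.$$
Apply Algorithm 1 to $\mathcal G(p,1)$ with $\zeta=\frac32m$, $\gamma=0.01$, $\eta_k=0.5$ and $\sigma_k=0.1$.

If both players start with multipliers $10$, Theorem 5.5 applies with $R=O(p^2)$. The algorithm reaches $\|H\|\le\varepsilon$ within $p^{O(1)}\ln(p/\varepsilon)$ iterations.

If the second player starts with multipliers $11$ instead, Theorem 4.5 applies. For large $p$, the same algorithm on the same game needs at least $2^{\lfloor(p-17)/19\rfloor-1}$ iterations to halve $\|H\|$.

These statements are asymptotic, and we have not optimized the constants.

## 7. Conclusion and outlook

Conditions (A1)–(A6) do not imply a polynomial iteration bound, even for strongly monotone games with linear shared constraints and bounded condition number. Within the admissible methods, neither a better linesearch nor a better centering rule can change this. On the games (4), such a bound is attainable below the spread $2\sqrt\kappa/(\kappa-1)$ and unattainable above it. This is a reason to start with equal multipliers whenever any equilibrium will do.

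Several questions remain open. We have not treated the case $\operatorname{spr}(\pi)=\tau_\kappa$. We do not know whether the tests (17) can be omitted for a positive spread below the threshold. Our upper bounds do not cover private constraints or general shared constraints, for which the threshold may be smaller. Finally, the lower bound does not cover methods that reset the multipliers or use separate stepsizes for different variables.
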